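# Multiply Robust Off-policy Learning without Robust Evaluation under Truncation by Death

Claude

*Autonomous unpublished manuscript*

## Abstract

Under principal ignorability, the survivor-optimal policy can be learned whenever two of three nuisance models are correct. Existing sensitivity analyses for this assumption lose that protection, because they need a correct survival model. We ask whether policy learning has to lose it. Under the usual tilting model it does not, even though no multiply robust estimator of the policy value exists. We construct a triply robust learner whose regret is asymptotically at most $\Lambda=1+\rho T$ times the best regret in the policy class. Here $\rho$ is the tilt and $T$ bounds the relative gain in survival. No learner has a smaller factor. We also determine every attainable dependence of the factor on the error of the survival model. For general mean-based sensitivity models, we express the optimal factor as a projective distance to the affine functions, and we give a necessary and sufficient condition for it to be finite.

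## 1. Introduction

Treatment policies in critical care are often learned from historical records in which some patients die before their outcome is measured. Chu et al. (2023) formulate off-policy evaluation (OPE) and off-policy learning (OPL) for the patients who would survive under either treatment (Frangakis & Rubin, 2002). Their method is consistent if two of three models are correct: the model for treatment and censoring, the model for survival, and the model for the outcome. Park et al. (2025) extend it to several stages.

These results rest on principal ignorability, which cannot be tested. Appendix C of Chu et al. (2023) therefore replaces it by a tilting model of the type introduced by Ding & Lu (2017), and learns policies by maximizing an estimate of the tilted value. The guarantee given there assumes that all nuisance models are consistent.

Related work has a similar limitation. Jiang et al. (2022, Theorem S7) note that their sensitivity estimators need a correct principal score, which here is the survival model. Nguyen et al. (2024) develop further sensitivity models. Park et al. (2026) obtain sharp bounds and maximin policies for compliers, and their estimators again need consistent principal scores. Huang & Jiang (2026) learn policies under truncation by death without principal ignorability, and the error of their estimated bounds includes a power of the survival model's error.

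This raises a question: *can the survivor-optimal policy be learned in a multiply robust way when its value cannot be estimated in that way?* Our answer has four parts.

- First, we find the best multiplicative guarantee on regret for any continuous mean-based criterion, when two of the three models are correct at each covariate value (Theorem 3.2).
- Second, under tilting we give an explicit triply robust learner and prove that its factor is optimal. We characterize the entire trade-off between performance under an accurate and an inaccurate survival model (Theorem 4.1).
- Third, we give finite-sample bounds in which nuisance errors enter the additive term only through products of different errors (Theorem 4.3).
- Fourth, we determine which sensitivity models permit multiply robust OPL (Theorem 5.1). Mean ratios and mean differences do, whereas odds ratios do not.

Several ingredients come from earlier work. Kallus (2021) reweights the learning objective, which preserves the unrestricted optimal policy, in order to reduce variance. Cui & Tchetgen Tchetgen (2021) identify optimal policies under weaker conditions than values. We also reweight, but by an unknown function chosen to cancel the nonlinear dependence on the survival probabilities. The demand for uniformity and the mixture argument in our lower bounds follow Robins & Ritov (1997). Optimal approximation factors are studied in density estimation by Bousquet et al. (2019), and trade-offs between good and bad predictions in online algorithms by Lykouris & Vassilvitskii (2021).

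## 2. Preliminaries

### 2.1. Setup

We observe $n$ independent copies of $O=(X,A,C,(1-C)S,(1-C)SY)$. The variables are covariates, a binary treatment, a censoring indicator, a survival indicator and an outcome. The principal stratum is $U=S(1)S(0)$. We maintain Assumptions 3.1–3.3 of Chu et al. (2023): treatment and censoring are ignorable given $X$, and $S(1)\ge S(0)$. For $a=0,1$, let

$$
\begin{aligned}
e_a(x)&=P(A=a,C=0\mid X=x),\\
p_a(x)&=P(S=1\mid A=a,C=0,X=x),\\
\mu_a(x)&=\mathbb E[Y\mid A=a,C=0,S=1,X=x].
\end{aligned}
$$

Write $e$, $p$ and $\mu$ for the three pairs, and put $z=(p,\mu)$.

Given $X$, always-survivors ($U=11$) have probability $p_0$ and mean control outcome $\mu_0$. The ratio of protectable patients ($U=10$) to always-survivors is $t=(p_1-p_0)/p_0$. If $m_{11}$ and $m_{10}$ are the conditional means of $Y(1)$ in these two strata, then

$$\mu_1=\frac{m_{11}+t\,m_{10}}{1+t}. \tag{1}$$

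**Assumption 2.1.** $Y\in[y_-,y_+]$, $e_a(x)\ge c$, and $z(x)\in\mathcal Z=\mathcal P\times\mathcal U$, where

$$\mathcal P=\{p:\ c\le p_0\le p_1\le 1,\ t\le T\},\qquad \mathcal U=I_0\times I_1.$$

Here $T>0$, $0<c\le\min\{1/2,1/(1+T)\}$, and $I_0,I_1\subset[y_-,y_+]$ are nondegenerate compact intervals.

### 2.2. Problem Formulation

Policies take values in $\{0,1\}$, and the survivor value is $V(\pi)=\mathbb E[Y(\pi(X))\mid U=11]$. A sensitivity model supplies a known continuous *contrast* $\Delta:\mathcal Z\to\mathbb R$ such that

$$P(U=11)\{V(\pi)-V(0)\}=\mathbb E[\pi(X)\Delta(z(X))].$$

Worst-case criteria have the same form (Section 6). The unrestricted optimal policy is $\pi^*=\mathbb I(\Delta>0)$. We measure regret by

$$R(\pi)=\mathbb E[|\Delta|\,\mathbb I(\pi\ne\pi^*)]=P(U=11)\{V(\pi^*)-V(\pi)\}.$$

A *link model* postulates $m_{10}=g(m_{11})$ for a known nondecreasing Lipschitz function $g$. Principal ignorability is the identity link, and the tilting model is $g(m)=\rho m$. We take $[y_-,y_+]$ to contain the implied stratum means for all $z\in\mathcal Z$. The contrast is $\Delta=p_0(m_{11}-\mu_0)$, where $m_{11}$ solves $\mu_1=J(t,m_{11})$ with

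$$J(t,m)=\frac{m+t\,g(m)}{1+t}. \tag{2}$$

We write $f\asymp f'$ if $f=hf'$, where $h$ lies between two positive constants uniformly in all arguments. In particular, $f$ and $f'$ then have the same sign.

**Assumption 2.2.** There is a continuous function $J:[0,T]\times I_0\to\operatorname{int}I_1$ such that $\Delta(z)\asymp\mu_1-J(t,\mu_0)$.

We call $J$ the *break-even outcome*. The condition on its range says that treatment may help or harm, whatever $t$ and $\mu_0$ are. Link models satisfy the rest of the assumption, because $J(t,\cdot)$ in (2) is increasing and uniformly bi-Lipschitz.

A *learner* receives the sample and working functions $(\widehat e,\widehat z)$ that obey the bounds in Assumption 2.1. These functions may come from an independent sample and are treated as fixed. The learner may randomize. It competes with a class $\Pi$ of finite VC dimension $v\ge1$, under the usual measurability conventions. It is *proper* if its output lies in $\Pi$.

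Let $\mathcal M_{e\mu}$ consist of all laws and working functions with $\widehat e=e$ and $\widehat\mu=\mu$. Define $\mathcal M_{ep}$ and $\mathcal M_{p\mu}$ in the same way. Their union $\mathcal M_{\rm mr}$ is the two-out-of-three model of Chu et al. (2023, Remark 4.3). The larger model $\mathcal M_{\rm pw}$ requires two of the three to be correct at almost every $x$, and allows the correct pair to vary with $x$.

**Definition 2.3.** A learner has *factor* $F\in[1,\infty)$ on $\mathcal M$ if, for every $\epsilon>0$,

$$\sup_{\mathcal M}P\Big\{R(\widehat\pi)>F\inf_{\pi\in\Pi}R(\pi)+\epsilon\Big\}\to0\qquad(n\to\infty).$$

Factor one means matching the best policy in the class. Any finite factor gives vanishing regret when $\pi^*\in\Pi$. The supremum expresses that nothing beyond Assumption 2.1 is known about the misspecified function.

### 2.3. Standard OPL

Define the pseudo-observation $\widetilde Z=(\widetilde p,\widetilde\mu)$ by

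$$\widetilde p_a=\widehat p_a+\frac{\mathbb I(A=a,C=0)}{\widehat e_a}(S-\widehat p_a),\qquad
\widetilde\mu_a=\widehat\mu_a+\frac{\mathbb I(A=a,C=0)S}{\widehat e_a\widehat p_a}(Y-\widehat\mu_a).$$

Direct calculation gives

$$
\begin{aligned}
\mathbb E[\widetilde p_a\mid X]-p_a&=\Big(\frac{e_a}{\widehat e_a}-1\Big)(p_a-\widehat p_a),\\
\mathbb E[\widetilde\mu_a\mid X]-\mu_a&=\Big(\frac{e_ap_a}{\widehat e_a\widehat p_a}-1\Big)(\mu_a-\widehat\mu_a).
\end{aligned}\tag{3}
$$

Given a score $\psi(O)$, empirical welfare maximization (Kitagawa & Tetenov, 2018; Athey & Wager, 2021) returns

$$\widehat\pi\in\operatorname*{argmax}_{\pi\in\Pi}\ \mathbb P_n[\pi(X)\psi(O)]. \tag{4}$$

The influence-function score is the tangent plane of $\Delta$ at $\widehat z(X)$, evaluated at $\widetilde Z$. For $\Delta=p_0(\mu_1-\mu_0)$, this gives the learner of Chu et al. (2023). Under tilting, $\Delta$ is curved in $p$, and its tangent at an incorrect $\widehat p$ can have the wrong sign.

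## 3. Affine Surrogates and the Optimal Factor

A score does not have to be unbiased for the contrast.

**Lemma 3.1.** *Suppose $|\psi|\le M$ and $\mathbb E[\psi\mid X]=w(X)\Delta+b(X)$, where $0<w_-\le w\le w_+$. Then the policy (4) satisfies*

$$R(\widehat\pi)\le\frac{w_+}{w_-}\inf_\Pi R+\frac{\mathbb E|b|+2G_n}{w_-},$$

*where $G_n=\sup_\Pi|(\mathbb P_n-P)\pi\psi|$. Moreover, $\mathbb EG_n\le c_0M\sqrt{v/n}$ for a universal constant $c_0$.*

On $\mathcal M_{\rm pw}$, equation (3) gives $\mathbb E[\widetilde Z\mid X]=z(X)$. In addition, $z(X)$ lies on the *cross* through $\widehat z(X)$,

$$\mathcal C(\widehat z)=(\mathcal P\times\{\widehat\mu\})\cup(\{\widehat p\}\times\mathcal U).$$

We call its two parts *slices*. It therefore suffices to find an affine function comparable to $\Delta$ on the cross.

Write $\Delta^\pm=\max(\pm\Delta,0)$. For $\mathcal C\subset\mathcal Z$, let $\kappa(\mathcal C)$ be the least $F\ge1$ for which some affine function $\ell$ satisfies

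$$\Delta^+-F\Delta^-\le\ell\le F\Delta^+-\Delta^-\quad\text{on }\mathcal C. \tag{5}$$

Set $\kappa(\mathcal C)=\infty$ if there is no such $F$. A finite infimum is attained by finite-dimensional compactness. Condition (5) says that $\ell=w\Delta$ with $1\le w\le F$. Thus $\log\kappa(\mathcal C)$ is the distance from $\Delta$ to the affine functions in Hilbert's projective metric. Put

$$\kappa=\sup_{\widehat z\in\mathcal Z}\kappa(\mathcal C(\widehat z)).$$

**Theorem 3.2.** *Suppose Assumption 2.1 holds.*

*(i) If $\kappa<\infty$, there is a Borel choice of $\ell_{\widehat z}$ satisfying (5) on $\mathcal C(\widehat z)$ with $F=\kappa$. For every VC class, the learner (4) with $\psi=\ell_{\widehat z(X)}(\widetilde Z)$ has factor $\kappa$ on $\mathcal M_{\rm pw}$.*

*(ii) Let $X\in[0,1]$ and $\Pi=\{\mathbb I(x<1/2),\ \mathbb I(x\ge1/2)\}$. No proper learner has a factor smaller than $\kappa$ on $\mathcal M_{\rm pw}$, or smaller than $\sqrt\kappa$ on $\mathcal M_{\rm mr}$.*

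Hence, on either model, proper learning of every VC class with a finite factor is possible exactly when $\kappa<\infty$. Under principal ignorability, $\kappa=1$.

## 4. Multiply Robust OPL under Tilting

In this section Assumptions 2.1 and 2.2 hold, and

$$g(m)=\rho m+\delta,\qquad \rho>0,\quad(\rho,\delta)\ne(1,0).$$

This covers both mean ratios and mean differences. Put $u=1+\rho t$ and $\Lambda=1+\rho T$, so that $1\le u\le\Lambda$. Solving (1) gives

$$\Delta=\frac{\tau(p,\mu)}{u},\qquad \tau(p,\mu)=p_1\mu_1-p_0\mu_0-(p_1-p_0)(\rho\mu_0+\delta). \tag{6}$$

The numerator is affine in $p$ and affine in $\mu$. All the curvature comes from a positive denominator, which does not affect the optimal decision. We therefore use the score

$$\psi_\tau=\tau(\widetilde p,\widehat\mu)+\tau(\widehat p,\widetilde\mu)-\tau(\widehat p,\widehat\mu).$$

One can use $\psi_\tau$ as it stands, or divide it by the fitted value $\widehat u$. The best choice depends on the accuracy of the survival model, which is unknown. For $r\in[1,\Lambda]$, let $\mathcal M(r)$ be the part of $\mathcal M_{\rm pw}$ on which $1/r\le\widehat u/u\le r$ almost surely. Thus $\mathcal M(\Lambda)=\mathcal M_{\rm pw}$. For a desired profile of factors $F:[1,\Lambda]\to[1,\infty)$, define

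$$\psi_F=\frac{\psi_\tau}{\lambda_F(\widehat u)},\qquad \lambda_F(\widehat u)=\sup_{1\le r\le\Lambda}\frac{\min(r\widehat u,\Lambda)}{\sqrt{F(r)}}.$$

The next theorem shows that the attainable profiles are exactly those satisfying

$$F(r)F(r')\ge\min(rr',\Lambda)^2\qquad\text{for all }r,r'\in[1,\Lambda]. \tag{7}$$

**Theorem 4.1.**

*(i) If (7) holds, then for every VC class the learner (4) with score $\psi_F$ has factor $F(r)$ on $\mathcal M(r)$, simultaneously for all $r$.*

*(ii) Let $\Pi$ be the linear policies in one covariate $X\in[0,1]$. If a proper learner has factors $F(r)$ on $\mathcal M(r)\cap\mathcal M_{e\mu}$ and $F(r')$ on $\mathcal M(r')\cap\mathcal M_{e\mu}$, then the inequality in (7) holds for this pair.*

*(iii) For learners that need not be proper, the diagonal condition $F(r)\ge\min(r^2,\Lambda)$ for all $r$ is necessary in the setting of (ii). It is also sufficient for some learner to have the guarantee in (i).*

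**Corollary 4.2.** *The following hold, with upper bounds for every VC class and lower bounds for linear policies.*

*(i) The smallest factor of any learner on $\mathcal M_{\rm mr}$ is $\Lambda$. The score $\psi_\tau$ attains it.*

*(ii) Among proper learners with factor one when all models are correct, the smallest factor on $\mathcal M_{\rm mr}$ is $\Lambda^2$. The score $\psi_\tau/\widehat u$ attains it, and has factor one on $\mathcal M_{ep}\cup\mathcal M_{p\mu}$.*

*(iii) No estimator of $V(\pi^*)$ is uniformly consistent on $\mathcal M_{e\mu}$, even if treating everyone is known to be optimal.*

For example, suppose treatment multiplies survival probabilities by at most $1.25$ and $\rho=1.2$. The two factors are then $1.3$ and $1.69$.

As $\rho\to1$ with $\delta=0$, the optimal factor tends to $1+T$, although it equals one at $\rho=1$. The regrets in the hard instances are of order $|\rho-1|$, so the jump concerns relative performance only.

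We next allow all three models to be inexact. Let $d_e(x)$, $d_p(x)$ and $d_\mu(x)$ be their Euclidean errors, and put $\mathcal E=d_ed_p+d_ed_\mu+d_pd_\mu$.

**Theorem 4.3.** *Suppose (7) holds and $1/r\le\widehat u/u\le r$, which is always true for $r=\Lambda$. The learner with score $\psi_F$ satisfies*

$$\mathbb ER(\widehat\pi)\le F(r)\inf_\Pi R+M\big\{\mathbb E\,\mathcal E(X)+\sqrt{v/n}\big\}.$$

*Suppose also that $\pi^*\in\Pi$ and, for some $\alpha>0$, that $P(|\Delta|\le s)\le c_1s^\alpha$ for all $s>0$. Then for $n\ge2$, with probability at least $1-\xi$,*

$$R(\widehat\pi)\le M\Big\{\frac{v\log n+\log(1/\xi)}{n}+\mathbb E\,\mathcal E(X)^2\Big\}^{\frac{1+\alpha}{2+\alpha}}.$$

*The constant $M$ depends only on $F(1)$, $F(r)$ and the constants in the assumptions.*

If any two models have $L_2$ error $O_p(n^{-1/2})$, then $\mathbb E\,\mathcal E^2=O_p(1/n)$. For $\alpha=1$ and $\pi^*\in\Pi$, the regret is then $O_p\{(\log n/n)^{2/3}\}$. Up to the logarithm, this is the regret rate that Chu et al. (2023) obtain under principal ignorability.

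The upper bounds of this section also hold, with the same proofs, for known bounded functions $\rho(x)>0$ and $\delta(x)$. In that case $\Lambda=1+T\sup_x\rho(x)$.

## 5. From Tilting to General Sensitivity Models

Whether multiply robust learning is possible depends only on the break-even outcome.

**Theorem 5.1.** *Under Assumptions 2.1 and 2.2, $\kappa<\infty$ if and only if both of the following hold.*

*(a) $J(t,\cdot)$ is affine for every $t$.*

*(b) There is a function $\sigma$ such that $J(t,m)-J(t',m)\asymp\sigma(m)(t-t')$.*

*If (a) fails, or if some $J(\cdot,m)$ is not monotone, then no learner, proper or not, has regret tending to zero in probability uniformly over the members of $\mathcal M_{\rm mr}$ with $X\in[0,1]$ and a constant optimal policy.*

The two nuisance functions play different roles. The break-even outcome must be affine in the control outcome. In the survival ratio it need only be monotone, with comparable slopes.

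## 6. Examples

Fix $\Gamma>1$. For binary outcomes take $I_0\subset(0,1)$ and $I_1=[0,1]$. In the last two rows take $I_0,I_1\subset(0,\infty)$. The range condition of Assumption 2.2 is maintained throughout.

*Table 1. Existence of a multiply robust learner with a finite factor.*

| Model or criterion | Link or break-even outcome | Possible? |
|---|---|---|
| 1. Mean ratio or difference | $g(m)=\rho m+\delta$ | Always |
| 2. Odds ratio, binary $Y$ | $g(m)=\Gamma m/(1-m+\Gamma m)$ | Never |
| 3. Maximin with no restriction, binary $Y$ | $J=(m+t)/(1+t)$ | Always |
| 4. Maximin over stratum density ratios in $[1/\Gamma,\Gamma]$, binary $Y$ | $g(m)=\min\{\Gamma m,\,1-(1-m)/\Gamma\}$ | Iff $1/(1+\Gamma)\notin\operatorname{int}I_0$ |
| 5. Maximin over $\rho(x)\in[1/\Gamma,\Gamma]$ | $g(m)=\Gamma m$ | Always |
| 6. Minimax regret over $\rho(x)\in[1/\Gamma,\Gamma]$ | $J=m/\omega(t)$, defined below | Iff $T<\sqrt\Gamma/(\Gamma+\sqrt\Gamma+1)$ |

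Rows 2 and 4 transfer the restrictions of Nguyen et al. (2024) and Park et al. (2026) to always-survivors. Row 3 uses the sharp lower bound in Huang & Jiang (2026).

For any $J$ of the form (2),

$$J(t,m)-J(t',m)=\frac{\{g(m)-m\}(t-t')}{(1+t)(1+t')}.$$

So (b) always holds, and (a) holds exactly when $g$ is affine on $I_0$. This settles rows 1 and 2. It also settles rows 4 and 5, where the displayed link is the largest permitted $m_{10}$ and therefore gives the smallest $m_{11}$.

In row 3 the contrast is $\max\{p_1(\mu_1-J),-p_0\mu_0\}$. It is comparable to $\mu_1-J$ because $p_0\mu_0$ is bounded away from zero. Here $J$ has the form (2) with $g\equiv1$.

For row 6, let $\underline\Delta\le\overline\Delta$ be the contrasts at $\rho=\Gamma$ and $\rho=1/\Gamma$. The worst-case regret of $\pi$ is $\mathbb E[\pi\underline\Delta^-+(1-\pi)\overline\Delta^+]$. The relevant contrast is therefore

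$$\overline\Delta^+-\underline\Delta^-\asymp\overline\Delta+\underline\Delta=2p_0\{\omega(t)\mu_1-\mu_0\},\qquad
\omega(t)=\frac{1+t}{2}\Big(\frac1{1+\Gamma t}+\frac1{1+t/\Gamma}\Big).$$

Condition (a) holds. Since $\omega$ is smooth and nonconstant, (b) holds exactly when $\omega'$ has no zero on $[0,T]$. The equation $\omega'(t)=0$ reduces to $1+\Gamma t=\sqrt\Gamma(1+t/\Gamma)$, whose solution is the threshold in the table.

## 7. Conclusion and Future Direction

Relaxing principal ignorability affects evaluation and learning differently. Under tilting, the survivor value loses its robustness to the survival model. The optimal policy keeps that robustness, and (7) gives the exact cost when the policy class is misspecified.

Two questions remain open. For a general contrast, the optimal proper factor is known exactly on $\mathcal M_{\rm pw}$, but on $\mathcal M_{\rm mr}$ we only locate it in $[\sqrt\kappa,\kappa]$. Also, our contrasts depend on outcome distributions only through their means, so quantile-based bounds for continuous outcomes are not covered.

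## A. Technical Proofs

### A.1. Proof of Lemma 3.1

For $\pi\in\Pi$, we have $\mathbb P_n[(\pi-\widehat\pi)\psi]\le0$. Taking expectations over a new observation gives

$$
\begin{aligned}
w_-R(\widehat\pi)&\le P[w\Delta(\pi^*-\widehat\pi)]\\
&=P[w\Delta(\pi^*-\pi)]+P[(\pi-\widehat\pi)(\psi-b)]\\
&\le w_+R(\pi)+2G_n+\mathbb E|b|.
\end{aligned}
$$

The bound on $\mathbb EG_n$ is the maximal inequality for bounded VC-subgraph classes (Kitagawa & Tetenov, 2018, Lemmas A.1 and A.4). □

### A.2. Proof of Theorem 3.2

We first state two lemmas. Partition $[0,1]$ into finitely many intervals $H_j$. Set $\widehat e_a=1/2$, and let $\widehat z$ equal a constant $\widehat z_j$ on $H_j$. A *scenario* is a list of finitely supported probability measures $\nu_j$ on $\mathcal C(\widehat z_j)$. A law *realizes* the scenario if:

- $X$ is uniform, $A$ is an independent fair coin, and there is no censoring;
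- $Y\in\{y_-,y_+\}$;
- $z(X)$ has law $\nu_j$ given $X\in H_j$.

Every realization belongs to $\mathcal M_{\rm pw}$. Under a link model it arises from a valid full-data law: draw $U$ with probabilities $p_0$, $p_1-p_0$ and $1-p_1$, and then draw two-valued outcomes with the implied stratum means.

**Lemma A.1.** *Suppose scenarios 0 and 1 have the same working functions, and their measures on each $H_j$ have the same mean. For any event $B$ determined by the sample and auxiliary randomness,*

$$\sup_{P\text{ realizes }0}P(B)+\sup_{P\text{ realizes }1}P(B^c)\ge1.$$

*Proof.* Cut each $H_j$ into $N$ equal cells and view each cell as a circle. Assign the atoms of $\nu_j$ to arcs with lengths proportional to their masses. Rotate the circles independently and uniformly. This defines a prior on realizations of the scenario.

With probability at least $1-n^2/N$, the $X_i$ lie in distinct cells. Given such covariates, the $z(X_i)$ are independent with the corresponding laws $\nu_j$.

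The conditional law of an observation is an affine function of $(p_a,p_a\mu_a)_{a=0,1}$. On a cross,

$$p_a\mu_a=p_a\widehat\mu_a+\widehat p_a\mu_a-\widehat p_a\widehat\mu_a,$$

so that law is affine in $z$. Its average therefore depends only on the mean of $\nu_j$. Hence the two prior mixtures of sample laws are within $n^2/N$ in total variation. Let $N\to\infty$. □

**Lemma A.2.** *If $1\le F<\kappa(\mathcal C)$, there are finitely supported probability measures $\nu,\nu'$ on $\mathcal C$ with the same mean such that*

$$\nu\Delta^++\nu'\Delta^->F(\nu\Delta^-+\nu'\Delta^+). \tag{8}$$

*Proof.* For $\bar z\in\operatorname{conv}\mathcal C$, define

$$f_1(\bar z)=\sup_\nu\nu(\Delta^+-F\Delta^-),\qquad f_2(\bar z)=\inf_\nu\nu(F\Delta^+-\Delta^-),$$

where $\nu$ ranges over finitely supported probability measures on $\mathcal C$ with mean $\bar z$. Both functions are finite, $f_1$ is concave, and $f_2$ is convex.

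If no pair satisfies (8), then $f_1\le f_2$. The strict hypograph of $f_1$ and the epigraph of $f_2$ are then disjoint nonempty convex sets. They are separated by a hyperplane that does not contain both (Rockafellar, 1970, Theorem 11.3).

Both sets project onto $\operatorname{conv}\mathcal C$, so a vertical separating hyperplane would contain both. The hyperplane is therefore the graph of an affine $\ell$ with $f_1\le\ell\le f_2$. This $\ell$ satisfies (5), which contradicts $F<\kappa(\mathcal C)$. □

*Part (i).* Any $\ell$ satisfying (5) on a cross with $F=\kappa$ is bounded there by $\kappa\|\Delta\|_\infty$. Since $\mathcal P$ and $\mathcal U$ have nonempty interiors, its coefficients are bounded uniformly in $\widehat z$. By continuity of $\Delta$, the admissible pairs $(\widehat z,\ell)$ form a compact set. Its sections are nonempty, and their lexicographic minima give a Borel choice.

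The resulting score is uniformly bounded. On $\mathcal M_{\rm pw}$ its conditional mean is $\ell_{\widehat z(X)}(z(X))=w\Delta$ with $1\le w\le\kappa$. Lemma 3.1 and Markov's inequality give the claim.

*Part (ii).* Let $\mathcal C$ be a cross or a slice through $\widehat z$, and let $F<\kappa(\mathcal C)$. Take $\nu,\nu'$ from Lemma A.2. Scenario 0 puts $\nu$ on the left half of $[0,1]$ and $\nu'$ on the right half. Scenario 1 exchanges them.

The policy that treats the $\nu'$ half has regret $(\nu\Delta^++\nu'\Delta^-)/2$. The other policy has regret $(\nu\Delta^-+\nu'\Delta^+)/2$. By (8), each policy violates the factor-$F$ bound by a fixed positive amount in one of the scenarios. Lemma A.1 therefore excludes factor $F$.

Crosses give the lower bound $\kappa$ on $\mathcal M_{\rm pw}$. Scenarios on a slice lie in $\mathcal M_{e\mu}$ or $\mathcal M_{ep}$. They give the lower bound $\kappa_0$ on $\mathcal M_{\rm mr}$, where $\kappa_0$ is the supremum of $\kappa(\mathcal C)$ over slices. It remains to prove

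$$\kappa_0\le\kappa\le\kappa_0^2. \tag{9}$$

The first inequality is immediate. For the second, assume $\kappa_0<\infty$. Let $\ell_1(p)$ and $\ell_2(\mu)$ satisfy (5) with $F=\kappa_0$ on the two slices through $\widehat z$. Write $\ell_1(\widehat p)=w_1\Delta(\widehat z)$ and $\ell_2(\widehat\mu)=w_2\Delta(\widehat z)$ with $w_1,w_2\in[1,\kappa_0]$. The affine function

$$w_2\ell_1(p)+w_1\ell_2(\mu)-w_1w_2\Delta(\widehat z)$$

equals $w_2\ell_1$ on one slice and $w_1\ell_2$ on the other. It satisfies (5) on the cross with $F=\kappa_0^2$. □

### A.3. Proof of Theorem 4.1

*Part (i).* Since $\tau$ is affine in each argument, $\tau(p,\widehat\mu)+\tau(\widehat p,\mu)-\tau(\widehat p,\widehat\mu)$ differs from $\tau(p,\mu)$ by a bilinear form in $p-\widehat p$ and $\mu-\widehat\mu$. Also, $\lambda_F$ is nondecreasing and takes values in $[F(1)^{-1/2},\Lambda]$. By (3) and (6),

$$\mathbb E[\psi_F\mid X]=\frac{u}{\lambda_F(\widehat u)}\Delta+b,\qquad |b|\le M\mathcal E. \tag{10}$$

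Suppose $1/r\le\widehat u/u\le r$. Then

$$u\le\min(r\widehat u,\Lambda)\le\sqrt{F(r)}\,\lambda_F(\widehat u).$$

In the other direction, $u\ge1$ and (7) give, for every $r'$,

$$\min(r'\widehat u,\Lambda)\le\min(rr',\Lambda)\,u\le\sqrt{F(r)F(r')}\,u.$$

Thus $\lambda_F(\widehat u)\le\sqrt{F(r)}\,u$. The weight in (10) therefore lies in $[F(r)^{-1/2},F(r)^{1/2}]$. On $\mathcal M(r)$ we have $\mathcal E=0$, and Lemma 3.1 applies.

*A family for the lower bounds.* Choose $m\in I_0$ with $g(m)\ne m$. For $u,s\in[1,\Lambda]$, consider the point of $\mathcal Z$ given by

$$p=\Big(c,\ c+\frac{c(u-1)}\rho\Big),\qquad \mu=\Big(m,\ J\Big(\frac{s-1}\rho,m\Big)\Big).$$

Substitution in (6) gives

$$\Delta=k_s\Big(1-\frac su\Big),\qquad k_s=\frac{c\{m-g(m)\}}{\rho+s-1}. \tag{11}$$

We may assume $k_s>0$. Otherwise, replace every policy by its complement, which preserves the linear class up to null sets.

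In the scenarios below, the true and working values come from this family and have the same $s$. All realizations therefore lie in $\mathcal M_{e\mu}$. Since $p$ is affine in $u$, Lemma A.1 applies whenever the means of $u$ agree.

*Part (ii).* Let $r\le r'$ and $D=\min(rr',\Lambda)$, and suppose $F(r)F(r')<D^2$. Then $D>1$, $r'>1$ and $r\le D\le rr'$. For small $\epsilon>0$, put

$$u_+=1+\epsilon(D-1),\qquad u_-=D-\epsilon(D-1).$$

Use four consecutive intervals, specified as follows.

| Interval | $s$ | $\widehat u$ | $u$ in scenario 0 | $u$ in scenario 1 |
|---|---|---|---|---|
| $H_1$ | $D$ | $\min(D/r,u_-)$ | $u_-$ | $u_-$ |
| $H_2$ | $1$ | $\max(r,u_+)$ | $u_+$ | $D$ with probability $\epsilon$, otherwise $1$ |
| $H_3$ | $D$ | $\min(D/r,u_-)$ | $u_-$ | $1$ with probability $\epsilon$, otherwise $D$ |
| $H_4$ | $1$ | $\max(r,u_+)$ | $u_+$ | $u_+$ |

The means agree, and scenario 0 lies in $\mathcal M(r)$. Scenario 1 lies in $\mathcal M(r')$ once $u_+\le r'$ and $D/u_-\le r'$. By (11), $\Delta\le0$ on $H_1\cup H_3$ and $\Delta\ge0$ on $H_2\cup H_4$.

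Let $a_i$ and $b_i$ be the integrals of $|\Delta|$ over $H_2$ and $H_3$ in scenario $i$. Then

$$a_0=\frac{|H_2|k_1\epsilon(D-1)}{u_+},\quad a_1=\frac{u_+}{D}a_0,\quad
b_0=\frac{|H_3|k_D\epsilon(D-1)}{u_-},\quad b_1=u_-b_0.$$

Fix $\epsilon$ so small that

$$\frac{a_0}{b_0}\cdot\frac{b_1}{a_1}=\frac{Du_-}{u_+}>F(r)F(r').$$

Choose $|H_2|/|H_3|$ so that $a_0>F(r)b_0$ and $b_1>F(r')a_1$. Keeping this ratio, shorten both intervals until the integrals of $|\Delta|$ over $H_1$ and $H_4$ each exceed $a_0$.

The policies that treat $H_2\cup H_3\cup H_4$ and $H_4$ alone are linear. Hence $\inf_\Pi R\le\min(a_i,b_i)$ in scenario $i$.

Every linear policy is almost everywhere constant on $H_1\cup H_2$ or on $H_3\cup H_4$. It therefore takes the wrong action on an entire interval. If that interval is $H_3$, its regret in scenario 1 is at least $b_1>F(r')a_1$. Otherwise, its regret in scenario 0 is at least $a_0>F(r)b_0$. These gaps do not depend on $n$, so Lemma A.1 gives a contradiction.

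*Part (iii), necessity.* Let $D=\min(r^2,\Lambda)$ and suppose $F(r)<D$. Use a single interval with $\widehat u=\sqrt D$, and take $1<s<\bar u<D$. In scenario 0, $u=\bar u$. In scenario 1, $u\in\{1,D\}$ with mean $\bar u$. Both scenarios lie in $\mathcal M(r)$. In scenario 1, (11) gives

$$\frac{R(1)}{R(0)}=D\,\frac{(D-\bar u)(s-1)}{(\bar u-1)(D-s)}.$$

This exceeds $F(r)$ when $\bar u$ is close to $s$. Choose $\eta>0$ with $R(1)-\eta\|\Delta\|_\infty>F(r)R(0)$.

A policy that leaves measure at most $\eta$ untreated violates the bound in scenario 1. Every other policy has regret at least $\eta k_s(1-s/\bar u)$ in scenario 0, where $\inf_\Pi R=0$. Lemma A.1 again gives a contradiction.

*Part (iii), sufficiency.* Split $[1,\Lambda]$ into $L=\lceil n^{1/4}\rceil$ bins of equal logarithmic length. Within each bin of $\widehat u$, use the policy (4) computed from $\psi_\tau$ times the indicator of that bin.

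On $\mathcal M(r)$, the weight $u\ge1$ varies within a bin by a factor of at most $\min(r^2,\Lambda)\Lambda^{1/L}$. Apply Lemma 3.1 in each bin and sum. Uniformly on $\mathcal M(r)$,

$$R(\widehat\pi)\le\min(r^2,\Lambda)\Lambda^{1/L}\inf_\Pi R+O_p(L\sqrt{v/n}).$$

The claim follows because $R$ is bounded and $\Lambda^{1/L}\to1$. □

### A.4. Proof of Corollary 4.2

The profiles $F\equiv\Lambda$ and $F(r)=r^2$ satisfy (7). They give $\lambda_F\equiv\sqrt\Lambda$ and $\lambda_F(\widehat u)=\widehat u$, which proves the upper bounds.

The lower bound in (i) is the necessity argument for Theorem 4.1(iii) at $r=\Lambda$. The lower bound in (ii) is the proof of Theorem 4.1(ii) with $r=1$ and $r'=\Lambda$. In that case all working models are correct in scenario 0.

For (iii), use row $H_2$ of the table on the whole of $[0,1]$, with $r=1$, $D=\Lambda$ and $\epsilon=1/2$. Treating everyone is optimal in both scenarios. However, $V(1)=m+\mathbb E\Delta/c$ takes two different values, because $a_0\ne a_1$. If $k_s<0$, use row $H_3$ instead. Apply Lemma A.1 to the event that the estimate is closer to the value in scenario 1. □

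### A.5. Proof of Theorem 4.3

The first bound follows from (10), the weight bounds proved after it, and Lemma 3.1.

For the second, we use the margin argument of Tsybakov (2004) and the following relative deviation inequality (Boucheron et al., 2005, Theorem 5.1). Suppose a class of sets has shatter coefficient at most $N$ on $2n$ points, and put $a=\log(8N/\xi)/n$. Then, with probability at least $1-\xi$, every set $B$ in the class satisfies

$$|\mathbb P_nB-PB|\le c_2(\sqrt{aPB}+a),$$

where $c_2$ is universal.

Apply this to the sets $\{\pi\ne\pi^*,\ \pm(2\pi^*-1)\psi_F>s\}$, for $\pi\in\Pi$ and $s\ge0$. By Sauer's lemma we may take $N=2(2n+1)^{v+1}$. Let $q=P(\widehat\pi\ne\pi^*)$, and allow $M$ to change from line to line. Integrating over $0\le s\le\|\psi_F\|_\infty$ gives

$$|(\mathbb P_n-P)(\pi^*-\widehat\pi)\psi_F|\le M(\sqrt{aq}+a).$$

Since $\pi^*\in\Pi$, we have $\mathbb P_n[(\pi^*-\widehat\pi)\psi_F]\le0$. Equation (10) and the Cauchy–Schwarz inequality then yield

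$$R(\widehat\pi)\le M\Big\{\sqrt{q\,(a+\mathbb E\,\mathcal E^2)}+a\Big\}.$$

The margin condition gives $q\le c_1s^\alpha+R(\widehat\pi)/s$ for every $s>0$. Hence $q\le(1+c_1)R(\widehat\pi)^{\alpha/(1+\alpha)}$. Substituting and solving,

$$R(\widehat\pi)\le M\big\{(a+\mathbb E\,\mathcal E^2)^{(1+\alpha)/(2+\alpha)}+a\big\}.$$

If $a\le1$, the last term is absorbed into the first. If $a>1$, the claim follows from the boundedness of $R$. □

### A.6. Proof of Theorem 5.1

Put $G=\mu_1-J(t,\mu_0)$. By (9) and rescaling, $\kappa<\infty$ exactly when every slice carries an affine function $\ell\asymp G$, with constants that do not depend on the slice.

*Necessity.* On a slice $\{p\}\times\mathcal U$, the zero set of $G$ is the graph of $J(t,\cdot)$. It is also the zero set of $\ell$ in $\mathcal U$, and is therefore convex. A function whose graph is convex is affine, which proves (a).

Now fix $m$ and $t'$, and take the slice with $\mu=(m,J(t',m))$. Along $p=(c,c(1+t))$, the function $\ell$ is affine in $t$ and vanishes at $t'$. Thus there is a number $\sigma(t',m)$ such that

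$$Q(t,t'):=\frac{J(t,m)-J(t',m)}{t-t'}\asymp\sigma(t',m)\qquad(t\ne t').$$

Since $Q$ is symmetric, $\sigma(t',m)\asymp Q(0,t')\asymp\sigma(0,m)$ for $t'\ne0$. So (b) holds with $\sigma(m)=\sigma(0,m)$.

*Sufficiency.* By (a), $G$ itself is affine on each slice $\{p\}\times\mathcal U$.

On a slice $\mathcal P\times\{\mu\}$, regard $G$ as a function of $t$, and let $t'$ minimize $|G|$ on $[0,T]$. Either $G(t')=0$, or $G$ has constant sign by continuity. In both cases, $G(t')$ and $G(t)-G(t')$ never have opposite signs. Condition (b) therefore gives

$$G(t)\asymp G(t')-\sigma(\mu_0)(t-t').$$

Multiplying the right side by $p_0\in[c,1]$ gives

$$p_0\{G(t')+\sigma(\mu_0)t'\}-\sigma(\mu_0)(p_1-p_0).$$

This function is affine in $p$ and uniformly comparable to $G$.

*The final assertion.* We find two points of a slice at which $G$ has one strict sign, and a point between them at which it has the opposite strict sign.

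If (a) fails, continuity gives $t,m,m'$ with

$$\gamma=J\Big(t,\frac{m+m'}2\Big)-\frac{J(t,m)+J(t,m')}2\ne0.$$

Add $\epsilon\gamma$ to the second coordinates of $(m,J(t,m))$ and $(m',J(t,m'))$. For small $\epsilon\in(0,1)$, both points remain in $\mathcal U$. Then $G=\epsilon\gamma$ at both points, and $G=(\epsilon-1)\gamma$ at their midpoint.

If $J(\cdot,m)$ is not monotone, there are $t_1<t_2<t_3$ such that $J(t_2,m)$ is strictly above both other values or strictly below both. Set $\mu_0=m$, choose $\mu_1$ to separate $J(t_2,m)$ strictly from the other two values, and take $p=(c,c(1+t_i))$.

In either case, let scenario 0 be the point mass at the middle point. Let scenario 1 be the mixture of the outer points with the same mean. Both lie in $\mathcal M_{\rm mr}$. Their optimal policies are opposite constants, and $|\Delta|$ is bounded away from zero in both. Every policy errs on at least half of $[0,1]$ in one of the two scenarios, so Lemma A.1 proves the assertion. □
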